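# A Short Proof of Robustness for Learning-Based Edge-Weighted Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In online bipartite matching, each arriving item must be assigned before later items are seen. Policies obtained by reinforcement learning (RL) often do well on typical inputs but carry no worst-case guarantee. The LOMAR algorithm of Li, Yang and Ren (2023) switches between such a policy and an arbitrary expert algorithm. Their main theorem says that, for all $\rho\in[0,1]$ and $B\ge0$, it collects at least $\rho$ times the expert's reward minus $B$, with or without free disposal. In this paper, we give a simpler proof of the full theorem for the unchanged algorithm. We use the switching condition just once, at the last step where it holds, and treat all later arrivals as one batch. A count of missed items then settles the setting without free disposal, and a single exchange settles the setting with free disposal.

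## 1. Introduction

Online bipartite matching models the allocation of limited resources to requests that arrive one at a time, as in advertising and task assignment (Karp et al., 1990; Mehta, 2013). Hand-designed expert algorithms come with worst-case guarantees, whereas RL policies can exploit the patterns in past data (Alomrani et al., 2021).

LOMAR (Li et al., 2023) combines the two. It accepts an RL proposal when its own reward would cover a $\rho$-fraction of the expert's reward and of a *hedge* against future arrivals, up to a slack $B$. Otherwise, it falls back on the expert.

The original robustness proof shows that this hedged inequality survives every step. It takes two inductions, one for each disposal setting, and each has its own one-step lemma. The difficulty lies in free disposal. There, the hedge is a maximum of prefix sums of the difference of two sorted lists. One arrival may change either list, both or neither, and may enter them at different positions. The proof follows the change in the hedge through these four cases.

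In this paper, we show that the change in the hedge never has to be computed. After the last accepted proposal, LOMAR only imitates the expert. It therefore suffices to compare what two fixed allocations gain from the *same set* of later items. With free disposal, this is one exchange: LOMAR can keep the later items that the expert keeps, and fill its remaining places with its own best earlier items. The two inductions and the four cases disappear, and both settings end with the same one-line calculation. The complete proof is in Appendix A and relies on no outside result.

## 2. Related Works

Expert algorithms for online matching go back to Karp et al. (1990). The free-disposal model is due to Feldman et al. (2009), and Fahrbach et al. (2020) improved on the greedy ratio of $1/2$ in that model. Any feasible online algorithm can serve as the expert here.

A second line of work augments allocation algorithms with predictions. Choo et al. (2025) study fractional matching with advice, and Yang et al. (2024) use a reservation term for allocation with replenishable budgets. These papers analyze different algorithms. To our knowledge, the only previous proof of the LOMAR guarantee is the one in Appendix C of Li et al. (2023).

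That paper is the closest work, and the algorithm, both hedges, the theorem and its corollary all belong to it. It also motivates each hedge informally as the extra reward that the expert could still obtain. Its Appendix B explains the prefix sums by noting that the lightest items are displaced first. Our Lemma A.1 is a precise form of this motivation. Our contribution is to prove it directly and to use it in place of the inductive analysis.

Falling back on a trusted policy is also the basis of conservative bandits (Wu et al., 2016) and model predictive shielding (Bastani, 2019). The latter accepts a learned action only if a backup policy can ensure safety afterwards, and our proof reads LOMAR in this way. Examining the last round of a given kind is a standard device, familiar from the regret analysis of conservative bandits, and exchange arguments are equally standard. We claim no novelty for either technique.

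## 3. Problem Formulation

### 3.1. Model

There is a finite set $\mathcal U$ of offline items with integer capacities $c_u\ge1$. Online items $v=1,\dots,n$ arrive in order. Item $v$ reveals real weights $0\le w_{uv}\le w_{u,\max}$ for $u\in\mathcal U$, and is then either matched to one offline item or skipped. We allow $w_{u,\max}=\infty$, with the convention $0\cdot\infty=0$, and write $z^+=\max(z,0)$.

For a set $X$ of online items, let $w_u(X)=\sum_{v\in X}w_{uv}$. Matching $X$ to $u$ earns

$$
f_u(X)=\max\{\,w_u(Y): Y\subseteq X,\ |Y|\le c_u\,\}.
$$

There are two settings.

- **No free disposal.** At most $c_u$ items may be matched to $u$. For such sets, $f_u(X)=w_u(X)$.
- **With free disposal.** Any number of items may be matched to $u$.

Let $\mathcal V_{u,v}$ be the set matched to $u$ in the first $v$ steps. The reward after $v$ steps is $R_v=\sum_u f_u(\mathcal V_{u,v})$, and the total reward is $R=R_n$. The sets only grow, so $R_v$ is nondecreasing in $v$.

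### 3.2. Objective

The expert $\pi$ is any online algorithm that is feasible in the setting at hand. It is simulated on the same input and keeps its own allocation. A superscript $\pi$ marks its decisions, sets and rewards.

**Definition 1 (Competitiveness).** An algorithm is *$\rho$-competitive against $\pi$ with slack $B$* if $R\ge\rho R^\pi-B$ on every input.

## 4. Online Switching for Robustness

We recall LOMAR in a notation that covers both settings, and then state its guarantee.

### 4.1. Online Switching

**Algorithm 1: LOMAR (Li et al., 2023).** Given $\rho\in[0,1]$ and $B\ge0$, do the following for $v=1,\dots,n$.

1. Obtain the expert's decision $x_v^\pi$, and update its sets and reward.
2. Obtain a feasible RL proposal $\tilde x_v\in\mathcal U\cup\{\mathrm{skip}\}$. Let $\tilde{\mathcal V}_{u,v}$ be $\mathcal V_{u,v-1}\cup\{v\}$ if $u=\tilde x_v$, and $\mathcal V_{u,v-1}$ otherwise.
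3. If constraint (1) below holds, **accept**: carry out $\tilde x_v$.
4. Otherwise, **fall back**: carry out $x_v^\pi$ if this is feasible, and skip if it is not.

With free disposal, the expert's decision is always feasible in Line 4. We assume nothing about how the proposals are generated.

### 4.2. Robustness Constraint

The proposal at step $v$ is accepted when

$$
\sum_{u} f_u(\tilde{\mathcal V}_{u,v})\ \ge\ \rho\Big(R_v^\pi+\sum_{u} H_u(\tilde{\mathcal V}_{u,v},\mathcal V^\pi_{u,v})\Big)-B. \tag{1}
$$

The hedge $H_u(A,E)$ compares an actual set $A$ with an expert set $E$. Without free disposal, it is

$$
H_u(A,E)=(|A|-|E|)^+\,w_{u,\max}. \tag{2}
$$

With free disposal, let $a_1\le\dots\le a_{c_u}$ be the $c_u$ largest weights $w_{uv}$ with $v\in A$, padded with zeros if $|A|<c_u$. Define $e_1\le\dots\le e_{c_u}$ from $E$ in the same way. Then

$$
H_u(A,E)=\max_{0\le i\le c_u}\ \sum_{j=1}^{i}(a_j-e_j). \tag{3}
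$$

These are exactly the conditions of Li et al. (2023), given in their Eqn. (3) and in Line 13 of their Algorithm 3. Indeed, the left side of (1) is $R_{v-1}$ plus the marginal reward of the proposal, and the term $i=0$ in our (3) supplies their positive part. The arXiv display of their Eqn. (3) omits the plus sign after $R_v^\pi$, but their explanation and proof both include it.

### 4.3. Robustness Analysis

The following theorem is proved in Appendix A.

**Theorem 4.1 (Li et al., 2023).** *Let $\rho\in[0,1]$ and $B\ge0$. With or without free disposal, for every expert $\pi$, every input and every sequence of feasible proposals, Algorithm 1 satisfies*

$$
R\ge\rho R^\pi-B.
$$

The inequality holds for each individual run, so the expert and the proposals may be randomized. It also transfers any guarantee that the expert has against the offline optimum OPT.

**Corollary 4.1.1 (Li et al., 2023).** *If $R^\pi\ge\lambda\,\mathrm{OPT}-B'$ on a class of inputs, then $R\ge\rho\lambda\,\mathrm{OPT}-(B+\rho B')$ on that class. The same implication holds in expectation.*

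To see this, substitute the expert's bound into Theorem 4.1, taking expectations first if needed.

## 5. Conclusion

In this paper, we have derived the robustness of LOMAR from its last accepted proposal alone. The two disposal settings differ only in why the hedge covers the shortfall after that step: a count in one, and an exchange in the other. The argument extends to any model with nondecreasing cumulative rewards and a hedge that starts at zero and satisfies Lemma A.1. It would be interesting to find efficiently computable hedges of this kind for richer reward functions.

## Appendix A. Proof of Theorem 4.1

Fix a run of Algorithm 1. We first show that, once LOMAR stops accepting proposals, its further gain trails the expert's by at most the hedge at that moment.

**Lemma A.1.** *Let $0\le t\le n$, and suppose that LOMAR falls back at every step after $t$. For $u\in\mathcal U$, define the gains*

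$$
\Delta_u=f_u(\mathcal V_{u,n})-f_u(\mathcal V_{u,t}),\qquad
\Delta_u^\pi=f_u(\mathcal V^\pi_{u,n})-f_u(\mathcal V^\pi_{u,t}).
$$

*Then $\Delta_u^\pi-\Delta_u\le H_u(\mathcal V_{u,t},\mathcal V^\pi_{u,t})$.*

*Proof.* Fix $u$, and write $c=c_u$, $A=\mathcal V_{u,t}$ and $E=\mathcal V^\pi_{u,t}$. Let

$$
S=\{v>t: x_v^\pi=u\},
$$

which is disjoint from $A$ and $E$. The expert ends with $E\cup S$ at $u$. The items that LOMAR tries to match to $u$ after step $t$ are exactly those of $S$.

### A.1. No Free Disposal

LOMAR takes the items of $S$ until its $c-|A|$ remaining places are full. The expert is feasible, so $|S|\le c-|E|$. Hence the number of items of $S$ that LOMAR misses is

$$
\big(|S|-(c-|A|)\big)^+\le(|A|-|E|)^+.
$$

The difference $\Delta_u^\pi-\Delta_u$ is the total weight of these items, and each weighs at most $w_{u,\max}$. It is therefore at most the hedge (2).

### A.2. With Free Disposal

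Here LOMAR ends with $A\cup S$. Choose a subset attaining $f_u(E\cup S)$, let $T$ be its part in $S$, and put $i=|T|\le c$. The rest of this subset consists of at most $c-i$ items of $E$, so it weighs at most $\sum_{j>i}e_j$. Since $f_u(E)=\sum_j e_j$,

$$
\Delta_u^\pi\le w_u(T)-\sum_{j\le i}e_j.
$$

Now combine the same $T$ with the $c-i$ heaviest items of $A$, or all of $A$ if it has fewer. This gives at most $c$ items of $A\cup S$, with total weight $w_u(T)+\sum_{j>i}a_j$. Since $f_u(A)=\sum_j a_j$,

$$
\Delta_u\ge w_u(T)-\sum_{j\le i}a_j.
$$

Subtracting gives $\Delta_u^\pi-\Delta_u\le\sum_{j\le i}(a_j-e_j)$, which is at most the hedge (3). This proves the lemma. ∎

### A.3. Completing the Proof

Let $t$ be the last step at which a proposal is accepted, or $t=0$ if there is none. Put $H=\sum_u H_u(\mathcal V_{u,t},\mathcal V^\pi_{u,t})$. Then

$$
R_t\ge\rho\,(R_t^\pi+H)-B. \tag{4}
$$

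For $t\ge1$, this is constraint (1). For $t=0$, it reads $0\ge-B$. Summing Lemma A.1 over $u$ gives

$$
R^\pi\le R_t^\pi+H+(R-R_t). \tag{5}
$$

Applying (5), then (4), and finally $\rho\le1$ with $R\ge R_t$, we obtain

$$
\rho R^\pi-B\ \le\ \rho\,(R_t^\pi+H)-B+\rho\,(R-R_t)\ \le\ R_t+\rho\,(R-R_t)\ \le\ R.
$$

This proves Theorem 4.1 in both settings. ∎
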